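# Optimal Sensor Placement in 2D and 3D under Correlated Measurement Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper characterizes optimal sensor placements when the noises of different sensors are correlated. For an arbitrary covariance, we bound the D- and A-optimality criteria by a convex program and determine which placements attain the bound. The bound is always attained when the noise is Gauss–Markov or has a totally nonnegative covariance. This gives necessary and sufficient conditions for optimality, and the known conditions for independent noise follow as a corollary. For every covariance and in every dimension, the largest determinant of the Fisher information matrix is within a factor $e$ of the bound. Finally, a polynomial-time algorithm reaches efficiency $2/\pi-\varepsilon$ for every covariance. For A- and E-optimality, exceeding this constant is NP-hard.

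## I. Introduction

How well a sensor network localizes a target depends on the directions from which the target is observed. It also depends on how the sensor errors are related. Measurements taken through a common medium, or in sequence by one moving platform, have correlated errors. This paper studies the best sensor-target geometry in that situation, judged by the Fisher information matrix (FIM).

Earlier work is either analytical or numerical. The analytical work treats independent noise, or symmetric cases such as time-difference-of-arrival (TDOA) sensors of equal accuracy [7]. After the planar results in [2], [3], Zhao, Chen and Lee [1] used the frame theory of [4] to obtain necessary and sufficient conditions in 2D and 3D. In their optimal placements, the dominant sensors are mutually orthogonal and the others form a tight frame in the remaining directions. Majorization shows that the same placements are optimal for all the usual criteria [5], [6].

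Correlated noise has mainly been handled numerically. The closest work is by Sahu et al. [8], [9], who formulate the problem studied here and apply majorization-minimization and ADMM to it. These are local methods for a nonconvex problem, and we know of no global optimality or approximation guarantee for them. Convex relaxations exist for the different problem of selecting sensors from a finite list [10]. For the trace of the FIM, our problem is the positive semidefinite Grothendieck problem with a rank constraint, whose approximability is known [11]–[13]. The trace, however, can be large even when the FIM is singular.

In this paper we remove the independence assumption from the main theorem of [1]. The earlier argument does not carry over, because the trace of the FIM now varies with the placement, so balancing its eigenvalues is no longer enough. We obtain three results.

1. We give necessary and sufficient conditions for optimality under a class of noises that includes independent noise and all Gauss–Markov chains (Theorem 4.3). For any other noise, the same conditions are sufficient (Theorem 4.2).
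2. For arbitrary noise, a convex program determines the optimal determinant within a factor $e$, whatever the dimension and the number of sensors (Theorem 5.4).
3. For arbitrary noise, the approximation threshold of A- and E-optimal placement is exactly $2/\pi$ (Theorems 6.3 and 6.4).

The results cover range-only, received-signal-strength (RSS) and TDOA sensors, and bearing-only sensors in 2D. Bearing-only sensors in 3D have vector measurements and are not covered.

Section II collects preliminaries, and Section III formulates the problem and its relaxation. Section IV proves the optimality conditions. Section V treats uniqueness and the accuracy of the bound. Section VI gives the algorithm and the hardness result, and Section VII concludes.

## II. Preliminaries on Irregularity and Total Positivity

Throughout, $n\ge d\ge2$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. Eigenvalues are listed in non-increasing order. We apply the irregularity of [4], [1] to the spectrum of a matrix.

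**Definition 2.1 (Irregularity and level).** Let $B\succeq0$ have eigenvalues $\lambda_1,\dots,\lambda_n$, and put
$$\nu_k=\frac1{d-k}\sum_{j>k}\lambda_j,\qquad 0\le k<d .$$
The *irregularity* $k_0$ of $B$ is the least $k$ with $\lambda_{k+1}\le\nu_k$. The *level* of $B$ is $\nu=\nu_{k_0}$.

**Lemma 2.2.** With $\lambda_0=\infty$, the irregularity is the only $k<d$ such that $\lambda_k>\nu_k\ge\lambda_{k+1}$. Moreover,
$$\sum_j\min(\lambda_j,\nu)=d\nu,\qquad \nu=\min_k\nu_k. \tag{1}$$
Hence $\nu$ is continuous in $B$, is positive exactly when $\operatorname{rank}B\ge d$, and equals $\lambda_d$ when $\operatorname{rank}B=d$.

*Proof.* For $k'<k$, the number $\nu_{k'}$ is the average of $\lambda_{k'+1},\dots,\lambda_k$ and $d-k$ copies of $\nu_k$. So $\lambda_k>\nu_k$ holds if and only if $\lambda_{k'+1}>\nu_{k'}$ for all $k'<k$. This gives the first claim and the first identity. That identity implies $d\nu\le k\nu+(d-k)\nu_k$ for every $k$, which gives the second. ∎

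A matrix is *totally nonnegative* if all its minors are nonnegative, and *totally positive* if all are positive.

**Definition 2.3 (Ordered matrix).** A matrix $W\succ0$ is *ordered* if, after relabeling the indices, $W$ or $W^{-1}$ is tridiagonal or totally nonnegative. It is *strictly ordered* if that matrix is tridiagonal with no zero on its superdiagonal, or is totally positive.

Both classes are preserved by inversion and by congruence with positive diagonal matrices.

**Lemma 2.4.** A strictly ordered matrix has simple eigenvalues. Every ordered matrix is a limit of strictly ordered ones.

*Proof.* An eigenvector of a symmetric tridiagonal matrix with nonzero superdiagonal is determined by its first entry. Totally positive matrices have simple eigenvalues by the Gantmacher–Krein theorem [14].

The second claim is clear for tridiagonal matrices. For $0<q<1$, the matrix $\Gamma_q=[q^{(i-j)^2}]$ is totally positive [14]. If $S\succ0$ is totally nonnegative, then $\Gamma_qS\Gamma_q$ is totally positive by the Cauchy–Binet formula, and it tends to $S$ as $q\to0$. ∎

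## III. Problem Formulation

### A. Measurement Model and FIM

Let $r_i\in\mathbb R^d$ be the position of sensor $i$ relative to a prior estimate of the target. As in [1], the ranges are fixed and the directions $g_i=r_i/\|r_i\|$ are to be chosen. A *placement* is a matrix $G=[g_1,\dots,g_n]$ with unit columns.

Each sensor takes a scalar measurement. The noise vector is zero-mean Gaussian, with a covariance $\Sigma\succ0$ that does not depend on the placement or the target. Then the FIM is [9]
$$F=F(G)=GWG^T,$$
where $W$ is given in Table I and $\Delta=\operatorname{diag}(1/\|r_i\|)$. For planar bearings, this formula holds up to a right-angle rotation, which does not change the eigenvalues.

**Table I.** The matrix $W$ for each sensor type.

| Sensor type | Measurement | $W$ |
|---|---|---|
| Range-only | $\lVert r_i\rVert$ | $\Sigma^{-1}$ |
| RSS | $\ln\lVert r_i\rVert$ | $\Delta\Sigma^{-1}\Delta$ |
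| Bearing-only, $d=2$ | angle of $r_i$ | $\Delta\Sigma^{-1}\Delta$ |
| TDOA, $n>d$ | $\lVert r_i\rVert$ plus an unknown common offset | $\Sigma^{-1}-\Sigma^{-1}\mathbf 1\mathbf 1^T\Sigma^{-1}/(\mathbf 1^T\Sigma^{-1}\mathbf 1)$ |

From now on, $W$ is any positive semidefinite matrix with positive diagonal and rank at least $d$.

**Example 3.1.** For the first three sensor types, $W$ is ordered whenever $\Sigma$ is. This includes:

- independent noise;
- every Gauss–Markov chain, with arbitrary variances and correlations, since $\Sigma^{-1}$ is then tridiagonal;
- noise in which only consecutive measurements are correlated;
- the covariance $\Sigma_{ij}=\sigma_i\sigma_je^{-(t_i-t_j)^2}$ for distinct sampling times $t_i$, which is totally positive [14].

Call a matrix *subunit* if its columns have norm at most one. Allowing such matrices gains nothing.

**Lemma 3.2.** From a subunit $G$ one can compute a placement $G'$ with $F(G')\succeq F(G)$.

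*Proof.* As a function of $g_i$ alone, $F$ equals $W_{ii}(g_i-b)(g_i-b)^T$ plus a constant, where $b=-\sum_{j\ne i}W_{ij}g_j/W_{ii}$. Move $g_i$ directly away from $b$ until it reaches the unit sphere, in any direction if $g_i=b$. Repeat for each $i$. ∎

### B. Optimality Criteria

Fix a twice continuously differentiable function $f$ on $(0,\infty)$ with $f'>0$, $f''<0$ and $f(0)=f(0+)=-\infty$.

**Problem 3.3.** Given $W$, find the placements that maximize $\operatorname{tr}f(F)$.

The choice $f=\ln$ maximizes $\det F$ (D-optimality). The choice $f(t)=-1/t$ minimizes $\operatorname{tr}F^{-1}$ (A-optimality). Section VI also considers maximizing $\lambda_d(F)$ (E-optimality).

### C. A Convex Relaxation

Let $\mathcal X$ be the set of $n\times n$ positive semidefinite matrices with unit diagonal, and write $B_X=W^{1/2}XW^{1/2}$. Define
$$\Psi(B)=\sum_{j\le k_0}f(\lambda_j)+(d-k_0)f(\nu),\qquad \beta=\max_{X\in\mathcal X}\Psi(B_X). \tag{2}$$
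For $f=\ln$, the function $\Psi$ was introduced by Nikolov [15] for subset selection; see also [16].

Since $\Psi=\sum_{j\le d}f(\max(\lambda_j,\nu))$, the function $e^\Psi$ is continuous. So the maximum is attained, and taking $X=I$ shows that it is finite. The matrices $F(G)$ and $B_{G^TG}$ have the same nonzero eigenvalues. Lemma 2.2 therefore gives
$$\operatorname{tr}f(F(G))=\Psi(B_{G^TG}). \tag{3}$$

For $s>0$, put
$$f_s(t)=\int_0^tf'(\max(\tau,s))\,d\tau,\qquad \Psi_s(B)=\operatorname{tr}f_s(B)+d\,(f(s)-sf'(s)).$$
The function $f_s$ is concave and continuously differentiable. Hence $\Psi_s$ is concave, with gradient $f_s'(B)$.

**Lemma 3.4.** If $B$ has level $\nu>0$, then $\Psi(B)=\Psi_\nu(B)=\min_{s>0}\Psi_s(B)$. In particular, (2) is a convex program.

*Proof.* The first equality follows by substitution. Differentiation gives
$$\partial_s\Psi_s(B)=sf''(s)\Big(\sum_j\min(\lambda_j/s,1)-d\Big).$$
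The bracket is non-increasing in $s$, and by (1) it vanishes at $s=\nu$. Since $f''<0$, this point is a minimizer. ∎

## IV. Necessary and Sufficient Conditions under Correlated Noise

We first describe the solutions of (2). Let $X\in\mathcal X$ have rank $m$, and let $B_X$ have eigenvalues $\lambda_j$ and level $\nu>0$. Then $m\ge d$. Factoring $X$ and rotating the factor, we can write
$$X=\sum_{j=1}^mx_jx_j^T,\qquad x_j^TWx_l=\lambda_j\delta_{jl},$$
with linearly independent $x_j$. Put
$$\mu_j=\frac1{f'(\max(\lambda_j,\nu))},\qquad Z=W^{1/2}f_\nu'(B_X)W^{1/2}.$$
Because $\lambda_d\le\nu$, we have
$$\mu_1\ge\dots\ge\mu_d=\dots=\mu_m=1/f'(\nu). \tag{4}$$

**Lemma 4.1.** The following are equivalent, with the same $Y$ in (b) and (c).

(a) $X$ solves (2).

(b) There is a diagonal $Y\succeq Z$ with $(Y-Z)X=0$.

(c) There is a diagonal $Y\succ0$ such that $Wx_j=\mu_jYx_j$ for $j\le m$, and $\mu_1,\dots,\mu_m$ are the $m$ largest eigenvalues of $Y^{-1}W$.

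*Proof.* By semidefinite duality, (b) says that $X$ maximizes $\langle Z,\cdot\rangle$ on $\mathcal X$. In that case, for every $X'\in\mathcal X$,
$$\Psi(B_{X'})\le\Psi_\nu(B_{X'})\le\Psi_\nu(B_X)+\langle Z,X'-X\rangle\le\Psi(B_X).$$
Conversely, assume (a). For $0<t<1$, let $B_t=(1-t)B_X+tB_{X'}$ have level $s(t)>0$. Lemma 3.4 and concavity give
$$0\ge\Psi(B_t)-\Psi(B_X)\ge\Psi_{s(t)}(B_t)-\Psi_{s(t)}(B_X)\ge t\,\langle f'_{s(t)}(B_t),B_{X'}-B_X\rangle .$$
Divide by $t$ and let $t\to0$. Since $s(t)\to\nu$, we get $\langle Z,X'-X\rangle\le0$. So (a) and (b) are equivalent.

In (b), the inequality $Y\succeq Z\succeq W/\mu_1$ forces $Y\succ0$. Next, $B_XW^{1/2}x_j=\lambda_jW^{1/2}x_j$, so $Zx_j=Wx_j/\mu_j$. Thus $(Y-Z)X=0$ is equivalent to the eigenvector equations in (c).

Assume these equations, and let $\mathcal S$ be the $Y$-orthogonal complement of $x_1,\dots,x_m$. It carries the other $n-m$ eigenvalues of $Y^{-1}W$. For $x\in\mathcal S$ we have $x^TWx_j=0$ for all $j$. Hence $W^{1/2}x\in\ker B_X$ and $x^TZx=x^TWx/\mu_m$. Since $Y-Z$ annihilates every $x_j$, it is positive semidefinite exactly when it is so on $\mathcal S$. This holds exactly when those $n-m$ eigenvalues are at most $\mu_m$. ∎

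**Theorem 4.2 (Arbitrary noise).** Every placement satisfies
$$\operatorname{tr}f(F)\le\beta .$$
Equality holds if and only if $F\succ0$ and there is $Y=\operatorname{diag}(y_i)\succ0$ such that
$$f'(F)\sum_{j=1}^nW_{ij}g_j=y_ig_i,\qquad i=1,\dots,n, \tag{5}$$
$$\lambda_j(Y^{-1}W)=1/f'(\lambda_j(F)),\qquad j=1,\dots,d. \tag{6}$$

*Proof.* By (3), the bound holds, with equality exactly when $X=G^TG$ solves (2). This requires $F\succ0$. Conditions (5) and (6) are invariant under orthogonal transformations of $\mathbb R^d$, so we may assume that $F$ is diagonal with non-increasing entries. Then $m=d$, $\nu=\lambda_d(F)$, and the $x_j^T$ are the rows of $G$. Conditions (5) and (6) are now Lemma 4.1(c). ∎

The next theorem shows that the bound is attained for all the noises in Example 3.1. The proof bounds the rank of a primal solution through the dual matrix, a familiar device for semidefinite relaxations [17].

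**Theorem 4.3 (Ordered noise).** If $W$ is ordered, the optimal value of Problem 3.3 is $\beta$. A placement is then optimal if and only if $F\succ0$ and (5), (6) hold for some diagonal $Y\succ0$.

*Proof.* Suppose first that $W$ is strictly ordered. Let $X$ solve (2), and take $Y$ from Lemma 4.1. The matrix $Y^{-1}W$ is similar to the strictly ordered matrix $Y^{-1/2}WY^{-1/2}$, so its eigenvalues are simple. By (4), this forces $m=d$. Hence $X=G^TG$ for a placement $G$, which attains $\beta$.

Both $e^\beta$ and $\max_Ge^{\operatorname{tr}f(F)}$ are maxima of jointly continuous functions over fixed compact sets. They are therefore continuous in $W$. By Lemma 2.4, they agree for every ordered $W$. Theorem 4.2 completes the proof. ∎

**Remark 4.4.** For D-optimality, (5) reads $Y^{-1}WG^T=G^TF$. Conditions (5) and (6) then say that
$$\sum_{i=1}^ny_ig_ig_i^T=I_d,$$
and that the rows of $G$ span an invariant subspace of $Y^{-1}W$ belonging to its $d$ largest eigenvalues. So an optimal placement is still a weighted tight frame. The correlations determine the weights and decide which tight frame is optimal.

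We now recover the regular ($k_0=0$) and irregular ($k_0\ge1$) optimal placements of [1, Sec. IV].

**Corollary 4.5 (Independent noise).** Let $W=\operatorname{diag}(c_i^2)$, with $c_1\ge\dots\ge c_n>0$, have irregularity $k_0$ and level $\nu$. A placement is optimal if and only if $g_1,\dots,g_{k_0}$ are orthogonal and $\sum_{i>k_0}c_i^2g_ig_i^T=\nu\Pi$, where $\Pi$ projects onto their orthogonal complement.

*Proof.* Let $G$ be optimal. By (5), each $g_i$ is an eigenvector of $F$, for the eigenvalue $\lambda$ with $1/f'(\lambda)=c_i^2/y_i$. The numbers $c_i^2/y_i$ are the eigenvalues of $Y^{-1}W$. So by (6), an eigenspace with $\lambda>\lambda_d(F)$ contains exactly as many $g_i$ as its dimension. Their terms $c_i^2g_ig_i^T$ sum to $\lambda$ times the projection onto that eigenspace. Hence these $g_i$ are orthogonal and have $c_i^2=\lambda$.

Let there be $k$ such sensors in all. The other terms sum to $\lambda_d(F)$ times the complementary projection, so they have $c_i^2\le\lambda_d(F)$. Thus $c_k^2>\nu_k=\lambda_d(F)\ge c_{k+1}^2$, with $c_0=\infty$, and Lemma 2.2 gives $k=k_0$.

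Conversely, an optimal placement exists, and all placements of the stated form have FIMs with the same spectrum. ∎

## V. Further Properties of Optimal Placements

### A. Construction and Uniqueness

Independent noise often admits infinitely many non-equivalent optimal placements [1]. Strictly ordered noise admits only one.

**Theorem 5.1 (Uniqueness).** If $W$ is strictly ordered, (2) has a unique solution $X$, and its rank is $d$. The optimal placement is obtained by factoring $X=G^TG$. It is unique up to an orthogonal transformation of $\mathbb R^d$.

*Proof.* The proof of Theorem 4.3 shows that every solution has rank $d$. If $X$ and $X'$ are solutions, so is their midpoint. Hence $B_X$ and $B_{X'}$ have the same $d$-dimensional range. For matrices with this range, $\Psi$ is $\operatorname{tr}f$ of the restriction to the range, which is strictly concave. So $B_X=B_{X'}$, and $X=X'$ because $W\succ0$. ∎

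**Example 5.2.** Let $d=2$, $\alpha>0$ and
$$W=I_3+\alpha\begin{bmatrix}1&-1&0\\-1&2&-1\\0&-1&1\end{bmatrix}.$$
The two largest eigenvalues are $1+3\alpha$ and $1+\alpha$, and their eigenvectors span $\mathbf 1^\perp$. The equilateral triangle satisfies Remark 4.4 with $Y=\frac23I_3$. It is therefore the unique D-optimal placement, with $\det F=\frac94(1+\alpha)(1+3\alpha)$.

Replacing $g_2$ by $-g_2$ costs nothing under independent noise. Here it gives $\det F=\frac34(1+\alpha)(3+\alpha)$, which is smaller by a factor approaching nine as $\alpha\to\infty$.

### B. Accuracy of the Bound under Arbitrary Noise

For general $W$, a solution of (2) can have rank greater than $d$. The next lemma reduces the rank at a bounded cost in relative entropy. Barvinok [18] earlier measured rank reduction by relative entropy, in the opposite direction. Here the result must be a projection, and the cost must not grow with $d$.

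**Lemma 5.3.** Let $q_1,\dots,q_m\in\mathbb R^n$ be orthonormal, and let $1\ge w_1\ge\dots\ge w_m>0$ have sum $d$. Suppose that $\sum_jw_jq_jq_j^T$ has diagonal entries $y_i>0$. Then there is an orthogonal projection $P$ of rank $d$ whose range lies in $\operatorname{span}\{q_j\}$ and contains every $q_j$ with $w_j=1$, such that
$$\sum_iP_{ii}\ln(P_{ii}/y_i)\le1 .$$

*Proof.* The case $m=d$ is trivial. Let $m>d$, so that $w_d<1$. For $t\in[w_d,1]$, define
$$w_j(t)=\max(w_j,t)\ \ (j\le d),\qquad b(t)=\sum_{j\le d}(1-w_j(t)),\qquad w_l(t)=w_l\frac{b(t)}{b(w_d)}\ \ (l>d).$$
These weights sum to $d$. They move from the given weights to $(1,\dots,1,0,\dots,0)$.

Let $\mathcal Q$ be the compact set of orthonormal bases $Q=[Q_{ij}]\in\mathbb R^{n\times m}$ of $\operatorname{span}\{q_j\}$ whose $j$th column is $q_j$ whenever $w_j=1$. Put
$$p_i=\sum_jw_j(t)Q_{ij}^2,\qquad H(t,Q)=\sum_ip_i\ln\frac{p_i}{y_i},\qquad h(t)=\min_{Q\in\mathcal Q}H(t,Q).$$
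Then $h$ is continuous and $h(w_d)\le0$. Since $p_i\ge w_m(t)y_i$, it is locally Lipschitz on $[w_d,1)$. It suffices to prove $h'(t)\le2t$ almost everywhere, because this gives $h(1)\le1$.

Fix $t\in(w_d,1)$, different from all $w_j$, at which $h$ is differentiable. Let $Q$ be a minimizer. Write $b=b(t)$, $\mathcal A=\{j\le d:w_j<t\}$ and $\tau_j=\sum_iQ_{ij}^2\ln(p_i/y_i)$. The function $H(\cdot,Q)$ touches $h$ from above at $t$, and $\sum_ip_i$ is constant. Therefore
$$h'(t)=\sum_jw_j'(t)\tau_j=\frac1b\sum_{j\in\mathcal A}\sum_{l>d}w_l(t)(\tau_j-\tau_l). \tag{7}$$

Take $j\in\mathcal A$ and $l>d$, and rotate columns $j$ and $l$ of $Q$ through an angle $\theta$. The basis stays in $\mathcal Q$. With $\rho=t-w_l(t)\in(0,t]$, the change in $p_i$ is
$$\rho\,\big(2\theta Q_{ij}Q_{il}-\theta^2(Q_{ij}^2-Q_{il}^2)\big)+O(\theta^3).$$
The coefficient of $\theta^2$ in $H$ is thus $-\rho(\tau_j-\tau_l)+2\rho^2\sum_iQ_{ij}^2Q_{il}^2/p_i$. It is nonnegative at a minimizer, so
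$$\tau_j-\tau_l\le2t\sum_iQ_{ij}^2Q_{il}^2/p_i .$$

Let $a_i=t\sum_{j\in\mathcal A}Q_{ij}^2$ and $b_i=\sum_{l>d}w_l(t)Q_{il}^2$, so that $p_i\ge a_i+b_i$. The function $xy/(x+y)$, set to zero at the origin, is concave and homogeneous on the nonnegative quadrant, hence superadditive. Substituting in (7) gives
$$h'(t)\le\frac2b\sum_i\frac{a_ib_i}{a_i+b_i}\le\frac{2t|\mathcal A|}{t|\mathcal A|+b}\le2t,$$
where the last step uses $b\ge(1-t)|\mathcal A|$. ∎

**Theorem 5.4 (Dimension-free accuracy).** Let $f=\ln$. For all $d$, $n$ and $W$,
$$e^{\beta-1}\le\max_G\det F(G)\le e^\beta .$$

*Proof.* Only the lower bound remains to be shown. Let $X$ solve (2), and take $Y$ from Lemma 4.1. Here $\mu_j=\max(\lambda_j,\nu)$. So $e^\beta=\det\Lambda$, where $\Lambda=\operatorname{diag}(\mu_1,\dots,\mu_d)$.

Put $w_j=x_j^TYx_j=\min(\lambda_j/\nu,1)$ and $q_j=Y^{1/2}x_j/\sqrt{w_j}$. The $q_j$ are orthonormal eigenvectors of $\tilde W=Y^{-1/2}WY^{-1/2}$, with eigenvalues $\mu_j$. By (1), the $w_j$ sum to $d$. Also, $\sum_jw_jq_jq_j^T=Y^{1/2}XY^{1/2}$ has diagonal entries $y_i$. In particular, $\operatorname{tr}Y=d$.

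Take $P$ from Lemma 5.3. Since $\mu_j=\nu$ whenever $w_j<1$, the range of $P$ has an orthonormal basis $V\in\mathbb R^{n\times d}$ with $\tilde WV=V\Lambda$. Hence $\tilde W\succeq V\Lambda V^T$.

Let $v_i^T$ be the rows of $V$, and let $p_i=\|v_i\|^2=P_{ii}$. Choose $g_i=v_i/\|v_i\|$, or any unit vector if $v_i=0$. Then
$$F\succeq M\Lambda M^T,\qquad M=GY^{1/2}V=\sum_{i:\,p_i>0}\sqrt{y_i/p_i}\;v_iv_i^T .$$
As $I$ runs over the sets of $d$ rows, the numbers $(\det V_I)^2$ form a probability distribution, under which $i\in I$ has probability $p_i$. As in the Ball–Barthe inequality [19], Cauchy–Binet and Jensen's inequality give
$$\det M=\sum_I(\det V_I)^2\prod_{i\in I}\sqrt{y_i/p_i}\ \ge\ \exp\Big(-\frac12\sum_ip_i\ln\frac{p_i}{y_i}\Big)\ge e^{-1/2},$$
where sets of probability zero are omitted. Therefore $\det F\ge e^{-1}\det\Lambda$. ∎

Some loss is unavoidable. Let $\gamma_d=(\mathbb E\|\xi\|)^2/d$ for a standard Gaussian vector $\xi\in\mathbb R^d$. Then $\gamma_2=\pi/4$, $\gamma_3=8/(3\pi)$, and $\gamma_d^d\to e^{-1/2}$ as $d\to\infty$.

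**Proposition 5.5.** The factor $e^{-1}$ in Theorem 5.4 cannot be replaced by a number greater than $\gamma_d^d$.

*Proof.* We use Grothendieck's example [20]. Fix $m\ge d$, and let $\Theta$ have $n$ independent columns $\theta_i$, uniform on the unit sphere of $\mathbb R^m$. Take $X=\Theta^T\Theta$ and $W=mX/n^2$. Almost surely, the $m$ nonzero eigenvalues of $B_X$ tend to $1/m$ as $n\to\infty$. Thus $\liminf e^\beta\ge d^{-d}$.

On the other hand, every placement satisfies
$$\sqrt{\operatorname{tr}F}=\frac{\sqrt m}{n}\|G\Theta^T\|\le\max_{S\in\mathbb R^{d\times m},\,\|S\|=1}\frac{\sqrt m}{n}\sum_i\|S\theta_i\| .$$
By the uniform law of large numbers, the right side tends to $\sqrt m\max_S\mathbb E\|S\theta_1\|$. This expectation is concave and symmetric in the $d$ squared singular values of $S$. It is largest when they are equal, so the limit is $\sqrt{\gamma_d/\gamma_m}$. Now use $\det F\le(\operatorname{tr}F/d)^d$ and let $m\to\infty$. ∎

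## VI. Numerical Construction under Arbitrary Noise

In this section $d$ is fixed, and constants in $O(\cdot)$ depend only on $d$. As is customary in semidefinite rounding, we treat convex programs, eigenproblems and Gaussian sampling as exact polynomial-time operations. To *guess* a quantity means to try every point of a net whose size does not depend on $n$ or $W$.

### A. An Algorithm with Efficiency $2/\pi-\varepsilon$

Solve (2) with $f=\ln$, and keep the notation of Theorem 5.4. Let $R$ have rows $x_1^T,\dots,x_{k_0}^T$. It is subunit because $R^TR\preceq X$. Put $D=RWR^T=\operatorname{diag}(\mu_1,\dots,\mu_{k_0})$ and
$$W_0=(W-WR^TD^{-1}RW)/\nu,\qquad A(G)=GWR^TD^{-1},\qquad F_0(G)=GW_0G^T .$$
If $k_0=0$, the terms involving $R$ are absent. We have $W_0\succeq0$, $W_0R^T=0$ and $Z=W_0+WR^TD^{-2}RW$. Since $Z\preceq Y$, every $G\in\mathbb R^{d\times n}$ satisfies
$$F(G)=A(G)DA(G)^T+\nu F_0(G),\qquad \|A(G)\|^2+\operatorname{tr}F_0(G)\le\|G\|_Y^2, \tag{8}$$
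where $\|G\|_Y^2=\sum_iy_i\|g_i\|^2$.

For subunit $G$ we have $\|G\|_Y^2\le d$. Restricting $F(G)$ to vectors orthogonal to the first $\min(j-1,k_0)$ columns of $A(G)$ then gives
$$\lambda_j(F(G))\le d\mu_j . \tag{9}$$

The algorithm imitates an unknown placement by a weakly correlated Gaussian matrix, and rounds that matrix with biased thresholds. Both ideas come from work on constraint satisfaction [21], [22]. We prove the versions that we need.

**Lemma 6.1.** For fixed $0<\eta<1$, one can compute in polynomial time a list of Gaussian distributions on $\mathbb R^{d\times n}$, of length bounded in terms of $d$ and $\eta$, with the following property. For every subunit $T$, one of them is the law of a matrix $U=[u_1,\dots,u_n]$ such that
$$\mathbb E\|u_i\|^2\le1,\qquad\|\mathbb EA(U)-A(T)\|\le2\eta,\qquad\|\mathbb EF_0(U)-F_0(T)\|\le2\eta,$$
and $\operatorname{Var}\langle E,U\rangle_Y=O(\eta)$ whenever $\|E\|_Y=1$.

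*Proof.* All projections and operators below refer to $\langle\cdot,\cdot\rangle_Y$. By (8), we can guess $\tilde A$ and $\tilde F$ within $\eta$ of $A(T)$ and $F_0(T)$. Let $N=\lceil1/\eta\rceil$ and $L_1=\{0\}$.

For $s=1,\dots,N^2$, let $P_s$ be the projection onto $L_s$, and guess $z_s\in L_s$ within $\eta$ of $P_sT$. Find the first two moments of a random matrix $U_s$ whose columns have mean square norm at most one, and which satisfies
$$\|\mathbb EA(U_s)-\tilde A\|\le\eta,\qquad\|\mathbb EF_0(U_s)-\tilde F\|\le\eta,\qquad\mathbb E\|P_sU_s-z_s\|_Y^2\le\eta^2 .$$
This is a semidefinite program in the moment matrix. For correct guesses, $U_s=T$ is feasible. Infeasible branches are discarded.

Form $L_{s+1}$ by adding to $L_s$ the eigenvectors of the second-moment operator of $U_s$ whose eigenvalues exceed $\eta$. That operator has trace at most $d$, so the dimension grows by at most $d/\eta$. All the nets therefore have bounded size.

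Split the steps into $N$ windows $\{a,\dots,a+N-1\}$. By orthogonality, one of them has $\|(P_{a+N}-P_a)T\|_Y^2\le d/N$. Guess this window. Let $U$ be Gaussian with the same first two moments as $U_s$, where $s$ is uniform in the window. The three moment conditions follow by averaging.

For $\|E\|_Y=1$, write
$$\langle E,U_s-P_aT\rangle_Y=\langle E,P_sU_s-P_aT\rangle_Y+\langle(P_{s+1}-P_s)E,U_s\rangle_Y+\langle(I-P_{s+1})E,U_s\rangle_Y .$$
The root mean square of the first term is at most $2\eta+\sqrt{d/N}$. That of the second is at most $\sqrt{d/N}$, because $\sum_s\|(P_{s+1}-P_s)E\|_Y^2\le1$. That of the third is at most $\sqrt\eta$, by the choice of $L_{s+1}$. This bounds the variance. ∎

**Lemma 6.2.** Let $0<\delta<1$ and $\kappa=\sqrt{2/\pi}\,/\sqrt{1+d\delta^2}$. For a Gaussian vector $u\in\mathbb R^d$ with $\mathbb E\|u\|^2\le1$, there is an explicit $1/\delta$-Lipschitz map $\psi$ into the unit ball such that $\psi(u)-\kappa u$ has mean zero and is uncorrelated with $u$.

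*Proof.* For a standard normal variable $\xi$,
$$\big(\mathbb E\operatorname{sgn}(\xi+\tau),\ \mathbb E\,\xi\operatorname{sgn}(\xi+\tau)\big)=\sqrt{2/\pi}\;v(\tau),\qquad v(\tau)=\Big(\int_0^\tau e^{-x^2/2}dx,\ e^{-\tau^2/2}\Big).$$
The even function $\|v(\tau)\|^2$ equals one at zero. For $\tau\ge0$, its derivative $2e^{-\tau^2/2}\big(\int_0^\tau e^{-x^2/2}dx-\tau e^{-\tau^2/2}\big)$ is nonnegative. So $\|v(\tau)\|\ge1$. Also, $v(\tau)$ takes every direction in the open upper half-plane.

Choose orthonormal coordinates in which the entries of $u$ are independent, and let $\zeta$ be an independent standard Gaussian vector. Write entry $j$ of $u+\delta\zeta$ as $a_j+\sigma_j\xi_j$, with $\xi_j$ standard normal and $\sigma_j>0$. Choose $\tau_j$ so that $v(\tau_j)$ is parallel to $(a_j,\sigma_j)$, and set
$$\phi_j=\frac{\sqrt{a_j^2+\sigma_j^2}}{\|v(\tau_j)\|\sqrt{1+d\delta^2}}\operatorname{sgn}(\xi_j+\tau_j).$$
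Then $\|\phi\|\le1$. The difference $\phi_j-\kappa(a_j+\sigma_j\xi_j)$ is a function of $\xi_j$ that is orthogonal to $1$ and $\xi_j$. It is therefore orthogonal to every affine function of $u$.

Take $\psi(u)=\mathbb E[\phi\mid u]$. Its $j$th entry is a step function of the $j$th entry of $u$, bounded by one and smoothed by a Gaussian of variance $\delta^2$. Hence $\psi$ is $1/\delta$-Lipschitz. ∎

**Theorem 6.3 (Approximation of all eigenvalues).** Fix $d$ and $0<\varepsilon<1$. There is a randomized polynomial-time algorithm that, given $W$, outputs a list of placements with the following property. For every placement $G^*$, with probability at least $1/2$, some $G$ in the list satisfies
$$\lambda_j(F(G))\ge(2/\pi-\varepsilon)\,\lambda_j(F(G^*)),\qquad j=1,\dots,d .$$
In particular, each of $(\det F)^{1/d}$, $1/\operatorname{tr}F^{-1}$ and $\lambda_d(F)$ can be maximized within a factor $2/\pi-\varepsilon$.

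*Proof.* We first replace $G^*$ by a better-conditioned target, which is used only in the analysis. By Theorem 5.4 and (9), a D-optimal placement $G^0$ has $\lambda_j(F(G^0))\ge\mu_j/(ed^{d-1})$. Stack $\sqrt{1-\varepsilon/2}\,G^*$ and $\sqrt{\varepsilon/2}\,G^0$ into a $2d\times n$ matrix $\hat G$. Project its columns onto $d$ leading eigenvectors of $\hat GW\hat G^T$. This gives a subunit $T$ with $F(T)$ diagonal. By Cauchy interlacing and (9),
$$\max\Big\{\Big(1-\frac\varepsilon2\Big)\lambda_j(F(G^*)),\ \frac{\varepsilon\mu_j}{2ed^{d-1}}\Big\}\le F(T)_{jj}\le d\mu_j. \tag{10}$$

Let $\delta>0$ be small, and take $U$ from Lemma 6.1 with $\eta=\delta^4$. Sample $U$ and apply Lemma 6.2 to each column, obtaining a subunit $G_1$. Since $\mathbb E[U\mid u_i]$ is affine in $u_i$, the mean-zero matrix $G_1-\kappa U$ is uncorrelated with all of $U$. Therefore
$$\mathbb EA(G_1)=\kappa\,\mathbb EA(U),\qquad\mathbb EF_0(G_1)\succeq\kappa^2\,\mathbb EF_0(U).$$
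By (8), the entries of $A(G_1)$ and $F_0(G_1)$ are $O(1/\delta)$-Lipschitz functions of $U$ in the norm $\|\cdot\|_Y$. The Gaussian Poincaré inequality bounds their variances by $O(\eta/\delta^2)=O(\delta^2)$. By Chebyshev's inequality, with probability at least $1/2$,
$$\|A(G_1)-\kappa A(T)\|=O(\delta),\qquad F_0(G_1)\succeq\kappa^2F_0(T)-O(\delta)I .$$

The error in $A$ must still be corrected, because $D$ can amplify it. By (8) and (10), entry $(j,l)$ of $A(T)$ has absolute value at most $\sqrt d\,s_{jl}$, where $s_{jl}=\min(1,\sqrt{\mu_j/\mu_l})$. So we can guess a matrix $A_0$ whose entries are within $\delta s_{jl}$ of those of $A(T)$. Set
$$G_2=G_1+(\kappa A_0-A(G_1))R .$$
Then $A(G_2)=\kappa A_0$ and $F_0(G_2)=F_0(G_1)$. The columns of $G_2$ have norm at most $1+O(\delta)$.

The matrices $\Lambda^{-1/2}A_0D^{1/2}$ and $\Lambda^{-1/2}A(T)D^{1/2}$ have $O(1)$ entries and differ entrywise by at most $\delta$. Together with $\nu I\preceq\Lambda$, (8) and (10), this gives
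$$F(G_2)\succeq\kappa^2F(T)-O(\delta)\Lambda\succeq\big(\kappa^2-O(\delta/\varepsilon)\big)F(T).$$
Scale $G_2$ down if necessary to make it subunit, apply Lemma 3.2, and add the result to the list. If $\delta$ is a sufficiently small multiple of $\varepsilon^2$, the claim follows from (10). ∎

The proof uses the solution of (2) only through $Z\preceq Y$ and $\operatorname{tr}Y=O(1)$, so an approximate solution is enough. The number of guesses grows very quickly as $\varepsilon\to0$, and the theorem is meant as a complexity result.

### B. Limits of Approximation

For $K\succeq0$, let $\omega(K)=\max\{x^TKx:x_i=\pm1\}$. Briët, Regev and Saket [13, Thm. 1.3] proved that approximating $\omega(K)$ within a factor $2/\pi+\varepsilon$ is NP-hard for every $\varepsilon>0$. Their statement is phrased for $\sqrt{\omega(K)}$. Since $\omega(K)\ge\operatorname{tr}K$, we may add a small multiple of the identity and assume $K\succ0$.

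**Theorem 6.4 (Hardness).** Fix $d$ and $\varepsilon>0$. Already for range-only sensors, it is NP-hard to approximate the maximum of $1/\operatorname{tr}F^{-1}$ or of $\lambda_d(F)$ within a factor $2/\pi+\varepsilon$. It is also NP-hard to approximate the maximum of $(\det F)^{1/d}$ within a factor $\gamma_d+\varepsilon$.

*Proof.* Take $W=K\oplus LI_{d-1}$. For any placement, choose a unit vector $\theta$ orthogonal to the last $d-1$ directions, and put $x_i=\theta^Tg_i\in[-1,1]$ for the other sensors. By convexity of $x^TKx$,
$$1/\operatorname{tr}F^{-1}\le\lambda_d(F)\le\theta^TF\theta=x^TKx\le\omega(K).$$
Placing the sensors on the coordinate axes achieves $F=\operatorname{diag}(L,\dots,L,\omega(K))$. With $L=d\sum_{i,j}|K_{ij}|/\eta$, both optimal values therefore lie between $\omega(K)/(1+\eta)$ and $\omega(K)$. A small $\eta>0$ gives the first claim.

For the second claim, let $\omega_d=\max_G\operatorname{tr}(GKG^T)$, and let $W$ be the direct sum of $d$ copies of $K$. Then $(\det F)^{1/d}\le\operatorname{tr}F/d\le\omega_d$. To obtain equality, take a maximizer with $GKG^T$ diagonal, and use its $d$ cyclic row shifts for the $d$ blocks.

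We compare $\omega_d$ with $\omega(K)$ as in [12]. Let $\theta$ be uniform on the unit sphere, $x_i=\operatorname{sgn}(\theta^Tg_i)$ and $a=d\,\mathbb E|\theta_1|$. Then $x-aG^T\theta$ is uncorrelated with $\theta$, and $a^2/d=2/(\pi\gamma_d)$. Hence $\mathbb E\,x^TKx\ge\frac{2}{\pi\gamma_d}\operatorname{tr}(GKG^T)$, and so
$$\omega(K)\le\omega_d\le\frac{\pi\gamma_d}2\,\omega(K).$$
An approximation of $\omega_d$ within $\gamma_d+\varepsilon$ would thus approximate $\omega(K)$ within $\frac2\pi(1+\varepsilon/\gamma_d)$. ∎

## VII. Conclusions

We have extended the necessary and sufficient conditions for optimal placement from independent noise to all ordered noise, including every Gauss–Markov chain. For arbitrary noise, the same convex program gives the optimal determinant within a factor $e$, and the approximation threshold for A- and E-optimality is exactly $2/\pi$.

Two constants remain undetermined for D-optimality. The best factor in Theorem 5.4 lies between $1/e$ and $\gamma_d^d$, and the approximation threshold lies between $2/\pi$ and $\gamma_d$. Correlated bearing-only sensors in 3D, and covariances that vary with the placement, are also left open.
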